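# The critical growth rate of adaptive weights smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the neighborhoods in adaptive weights smoothing may grow from one iteration to the next. We consider $n$ Gaussian observations with a constant mean, the exponential statistical kernel and no memory. Weights and estimates are computed from the same sample. For transitive designs, such as periodic grids of any dimension, the critical growth factor of the local sample size is $\lambda/4$, where $\lambda$ scales the statistical penalty. Below $(1-\varepsilon)\lambda/4$ all penalties stay negligible for up to $n$ steps, provided that $\log^2 n\ll\lambda\le n^2$. Above $(1+\varepsilon)\lambda/4$, if $\lambda\to\infty$ and the neighborhoods satisfy mild size conditions, the local models lose almost all their weight at some step $k\le\log_2\log\lambda+O(1)$. The transition is governed by a quadratic recursion for the influence of an observation on its own estimate.

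*Keywords:* adaptive weights, propagation condition, degrees of freedom, phase transition, Wiener chaos

*AMS Subject Classification:* 62G08

## 1 Introduction

Adaptive weights smoothing (AWS) estimates a function by local averages whose weights are learned iteratively. It was introduced by Polzehl and Spokoiny (2000) and extended to local likelihood models by Polzehl and Spokoiny (2002), cited below as PS2002. Each step enlarges the neighborhoods, so that the local sample size grows by a factor $A$. An observation is downweighted if the current estimate at its location differs from the estimate at the center. The scale $\lambda$ of this statistical penalty is chosen by the "propagation condition": for a constant function, the penalties should be negligible. The factor $A$ is fixed separately, with default value $1.25$.

This paper asks how large $A$ may be. The available theory does not indicate a limit. Theorem 5.1 of PS2002 bounds the test statistics by $4\log n$ for any bandwidths, but it treats the weights as deterministic. The propagation results of Polzehl and Spokoiny (2006) use their Assumption S0, that the weights are independent of the observations. Becker and Mathé (2013) avoid S0 by taking a propagation condition as a hypothesis, to be checked by simulation. Zhu, Fan and Kong (2014) treat data-dependent weights, for finitely many iterations and a bounded radius.

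We show that there is a limit, and that it is caused by reusing the data. Our setting is Gaussian regression with the kernel $K_s(u)=e^{-u}$ recommended in PS2002, no memory, and a design that looks the same from each of its points. Propagation holds for $A\le(1-\varepsilon)\lambda/4$ if $\log^2n\ll\lambda\le n^2$ and there are at most $n$ steps. It fails for $A\ge(1+\varepsilon)\lambda/4$ if $\lambda\to\infty$, this growth lasts for $\log_2\log\lambda+O(1)$ steps, and the neighborhoods satisfy mild size conditions. The constant $1/4$ does not depend on the dimension, the location kernel, or the choice between the symmetric and asymmetric penalty. For designs without symmetry but with comparable local sample sizes, we prove propagation with a smaller constant in place of $1/4$.

The term responsible for the transition comes from the identity of Stein (1981). It is analogous to the Onsager term in approximate message passing, see Bayati and Montanari (2011). Expanding an iteration in polynomials of the data is also an established method in that field, see Jones and Pesenti (2025). We combine such an expansion with the classical method of majorants and with a norm that controls all steps at once.

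Section 2 fixes the setting and Section 3 explains the mechanism. The theorems are stated in Section 4 and discussed in Section 5. Section 6 contains the proofs.

## 2 Model and problem

Let $X_1,\dots,X_n$ be fixed points in a space with metric $\rho$. Let $Y_1,\dots,Y_n$ be independent $\mathcal N(\theta,\sigma^2)$ with known $\sigma$. By equivariance we take $\theta=0$ and $\sigma=1$.

### 2.1 The procedure

Let $K_l:[0,\infty)\to[0,1]$ be nonincreasing with $K_l(0)=1$. For bandwidths $0<h_1\le\dots\le h_{k^*}\le\infty$ put $K^{(k)}_{ij}=K_l(\rho^2(X_i,X_j)/h_k^2)$. Step $k$ computes
$$
w^{(k)}_{ij}=K^{(k)}_{ij}e^{-s^{(k)}_{ij}},\qquad N^{(k)}_i=\sum_jw^{(k)}_{ij},\qquad \widehat\theta^{(k)}_i=\frac1{N^{(k)}_i}\sum_jw^{(k)}_{ij}Y_j ,
$$
where $s^{(1)}_{ij}=0$ and
$$
s^{(k+1)}_{ij}=\frac{\omega N^{(k)}_i+(1-\omega)N^{(k)}_j}{2\lambda}\bigl(\widehat\theta^{(k)}_i-\widehat\theta^{(k)}_j\bigr)^2 .
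$$
This is the procedure of PS2002, Section 4.2, with memory parameter $\eta=0$. The asymmetric version has $\omega=1$ and the symmetric version has $\omega=1/2$. All results hold for both.

### 2.2 The growth factor

Define
$$
M_k=\max_i\sum_jK^{(k)}_{ij},\qquad A_k=M_{k+1}/M_k,\qquad A=\max_kA_k .
$$
We call the design *transitive* if any design point can be mapped to any other by a distance-preserving permutation of the design. Then $P^{(k)}=K^{(k)}/M_k$ is a symmetric stochastic matrix, and $\widetilde\theta^{(k)}=P^{(k)}Y$ is the nonadaptive kernel estimate.

**Example 2.1.** [Periodic grid] The grid $(\mathbb Z/m\mathbb Z)^d$ is transitive. For the default kernel $K_l(u)=(1-u)_+$, the row sum is continuous in the bandwidth. Hence $M_k=A^{k-1}$ can be realized for any $A>1$ as long as $A^{k-1}\le n$. Each row of $K^{(k)}$ has at most $LM_k$ nonzero entries, where $L$ depends only on $d$.

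## 3 The influence of an observation on its own estimate

This section is heuristic. Suppose that the penalties are small and that $\partial\widehat\theta^{(k)}_j/\partial Y_j\approx\kappa_k/M_k$. The next weight then depends on the observation it multiplies:
$$
\frac{\partial}{\partial Y_j}\,e^{-s^{(k+1)}_{ij}}\approx\frac{\kappa_k}{\lambda}\bigl(\widehat\theta^{(k)}_i-\widehat\theta^{(k)}_j\bigr).
$$
By Stein's identity, the average of these derivatives over $j$ is added to the new estimate. For large $A_k$ the values $\widehat\theta^{(k)}_j$ average out, which leaves
$$
\widehat\theta^{(k+1)}_i\approx\widetilde\theta^{(k+1)}_i+\frac{\kappa_k}{\lambda}\,\widehat\theta^{(k)}_i .
$$
Differentiating in $Y_i$ and multiplying by $M_{k+1}$ gives
$$
\kappa_1=1,\qquad \kappa_{k+1}=1+\frac{A_k}{\lambda}\,\kappa_k^2 . \tag{3.1}
$$
From now on, (3.1) is the definition of $\kappa_k$. If $A_k\equiv c\lambda$ with $c\le1/4$, then $\kappa_k$ increases to $2/(1+\sqrt{1-4c})$, the generating function of the Catalan numbers. If $c>1/4$, it diverges doubly exponentially.

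## 4 Propagation and collapse

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let the design be transitive, let $2\le k^*\le n$, and suppose that*
$$
A\le(1-\varepsilon)\lambda/4,\qquad C_\varepsilon\sqrt A\,\log n\le\lambda\le n^2 .
$$
*Then, with probability at least $1-1/n$, for all $i,j$ and $k\le k^*$,*
$$
s^{(k)}_{ij}\le C_\varepsilon\frac{\log n}{\lambda}, \tag{4.1}
$$
$$
\sqrt{M_k}\,\bigl|\widehat\theta^{(k)}_i-\widetilde\theta^{(k)}_i\bigr|\le C_\varepsilon\frac{(\sqrt A+\log n)\sqrt{\log n}}{\lambda}, \tag{4.2}
$$
$$
\Bigl|M_k\frac{\partial\widehat\theta^{(k)}_i}{\partial Y_i}-\kappa_k\Bigr|\le C_\varepsilon\frac{\sqrt A\,\log n}{\lambda}. \tag{4.3}
$$
*If also $K^{(k)}_{ij}\equiv1$ during at least $C_\varepsilon\log n$ final steps, then on the same event every $\widehat\theta^{(k^*)}_i$ is within $1/n$ of the sample mean $\overline Y$.*

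If $\lambda/\log^2n\to\infty$, then for large $n$ the lower bound on $\lambda$ follows from the bound on $A$, and all three right-hand sides tend to zero.

**Theorem 4.2.** *For every $\varepsilon>0$ there is an integer $c_\varepsilon$ with the following property. Fix $L\ge1$ and consider a sequence of transitive designs and procedures with $\lambda\to\infty$ and $k^*\ge k_\lambda:=\lceil\log_2\log\lambda\rceil+c_\varepsilon$. Suppose that*
$$
A_k\ge(1+\varepsilon)\lambda/4\quad(k<k_\lambda),
$$
$$
M_k\le\lambda^{Lk},\qquad \#\{j:K^{(k)}_{ij}>0\}\le LM_k\quad(k\le k_\lambda).
$$
*Then there are deterministic steps $k\le k_\lambda$ such that, at any given design point,*
$$
N^{(k)}_i/M_k\to0\qquad\text{and}\qquad \lambda^{-1}M_{k-1}\bigl(\widehat\theta^{(k-1)}_i-\theta\bigr)^2\to\infty\qquad\text{in probability.}
$$

Thus a typical local model rejects almost all of its neighborhood, although the data are pure noise.

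**Remark 4.1.** Take the grid of Example 2.1 with fixed $d$, $\lambda=\log^3n$ and $M_k=(c\lambda)^{k-1}$, and iterate as long as $M_k\le n$. Theorem 4.1 applies for every $c<1/4$ and Theorem 4.2 applies for every $c>1/4$.

**Remark 4.2.** Theorem 4.2 also covers $\lambda=C\log n$ for every $C$. Hence the induction outlined in Remark 5.1 of PS2002 cannot be completed without restricting the growth factor.

The last result allows boundaries and irregular designs.

**Theorem 4.3.** *For every $B\ge1$ there is a constant $C_B$ with the following property. Consider any design with $\sum_jK^{(k)}_{ij}\ge M_k/B$ for all $i,k$. If $2\le k^*\le n$, $A\le\lambda/(64B^2)$ and $C_B\sqrt A\log n\le\lambda\le n^2$, then $\max_{i,j,k}s^{(k)}_{ij}\le C_B\lambda^{-1}\log n$ with probability at least $1-1/n$.*

## 5 Some consequences and limitations

**The degrees of freedom can nearly double.** Let $A_k\equiv c\lambda$ with $c<1/4$ and $\lambda\gg\log^2n$ in Theorem 4.1. By (4.2), AWS and the kernel estimate agree to first order. By (4.3), however, $\sum_i\partial\widehat\theta_i^{(k)}/\partial Y_i=(\kappa_k+o(1))\,n/M_k$, whereas treating the weights as fixed gives $(1+o(1))\,n/M_k$. The ratio approaches $2$ for large $k$ as $c\uparrow1/4$.

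**The shape of $K_s$ at zero matters.** Suppose instead that $K_s=1$ near zero, as in the examples of Becker and Mathé (2013). For $k^*\le n$ and $\lambda\ge C\log n$ with $C$ large, a union bound and induction show that on a transitive design all weights equal $K^{(k)}_{ij}$ with high probability, whatever the growth factor.

**What is not proved.** For $\lambda$ of order $\log^2n$ or less, Theorems 4.1 and 4.2 leave a gap. For $\lambda\asymp\log n$, Theorem 4.1 covers only bounded $A$. We do not describe the steps after the collapse, and we do not treat $\eta>0$ or other exponential families. The results concern large $\lambda$ and do not apply to the Gaussian defaults $\lambda\approx4.5$ and $5.9$ of PS2002.

## 6 Appendix

### 6.1 A norm for polynomials in the data

Write $\partial_j=\partial/\partial Y_j$ and $\delta(v)=\sum_j(Y_jv_j-\partial_jv_j)$. A polynomial $F$ in $Y$ has the Wiener chaos expansion $F=\sum_rI_r(f_r)$, with symmetric kernels $f_r=\mathbb E\nabla^rF/r!$. Let $|f|$ be the Euclidean norm of a tensor. We use the following standard facts, see Nualart (2006, Chapter 1).

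- $I_r(f)I_s(g)=\sum_cc!\binom rc\binom scI_{r+s-2c}(h_c)$, where $|h_c|\le|f||g|$.
- $\partial_jI_r(f)=rI_{r-1}(f(j,\cdot))$.
- If $v_j=I_r(f_j)$, then $\delta(v)=I_{r+1}(h)$ with $|h|^2\le\sum_j|f_j|^2$.
- $\mathbb E\delta(v)^2\le\sum_j\mathbb E(v_j^2+|\nabla v_j|^2)$ for smooth $v$.
- $\|I_r(f)\|_{L^q}\le(q-1)^{r/2}\sqrt{r!}\,|f|$ for $q\ge2$.

Fix $0<t\le1/8$ and $p\ge1/t$, and put
$$
R=e^{2t},\qquad D=\lfloor tp\rfloor,\qquad \Delta=e^{-t^2p},\qquad c_{m,r}=R^me^{-m^2/(2p)}p^{r/2}.
$$
Let $\mathcal S$ be the algebra of series $F=\sum_{m=0}^Dz^mF_m$, multiplied modulo $z^{D+1}$, in which $F_m$ is a polynomial in $Y$ of degree at most $m$. Set
$$
F(1)=\sum_mF_m(Y),\qquad [F]=\sum_me^{tm}|F_m(Y)| .
$$
For a finite family $F=(F_a)$ in $\mathcal S$, let $f_{a,m,r}$ be the $r$th kernel of the coefficient of $z^m$ in $F_a$. Define
$$
\|F\|=\sum_{m,r}c_{m,r}\max_a|f_{a,m,r}|,\qquad \|F\|_+=\sum_{m,r}(1+r)\,c_{m,r}\max_a|f_{a,m,r}| .
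$$
For $F=(F_{ij})$, define $\|F\|_2$ like $\|F\|$, with the maximum replaced by the largest Euclidean norm of a row or column of the matrix $(|f_{ij,m,r}|)_{ij}$. Products of families are taken entrywise. A family $(F_i)$ is *invariant* if it is equivariant under the symmetries of a transitive design.

For $P=P^{(k)}$ and $M'=M_k$, put $(PF)_i=\sum_jP_{ij}F_{ij}$ and $(\delta_PF)_i=\delta((P_{ij}F_{ij})_j)$. Then
$$
\sum_jP_{ij}F_{ij}Y_j=(\delta_PF)_i+\sum_jP_{ij}\,\partial_jF_{ij}. \tag{6.1}
$$

**Lemma 6.1.**

*(i) The norms $\|\cdot\|$ and $\|\cdot\|_+$ are submultiplicative, and $\|FG\|_2\le\|F\|\|G\|_2$.*

*(ii) $P$ is a contraction for $\|\cdot\|$ and $\|\cdot\|_+$. Also $\|PF\|\le\|F\|_2/\sqrt{M'}$ and $\|P(FG)\|\le\|F\|_2\|G\|_2/M'$.*

*(iii) $\|z\delta_PF\|\le R\sqrt p\,\min\{\|F\|/\sqrt{M'},\ \|F\|_2/M'\}$ and $\|z\delta_PF\|_+\le2R\sqrt{p/M'}\,\|F\|_+$.*

*(iv) $\|F\|_+\le p\|F\|$. If $(F_i)$ is invariant, then $\|(\partial_jF_i)\|_2\le\|F\|_+/\sqrt p$.*

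*(v) For a single $F\in\mathcal S$, $\|F(1)\|_{L^4}\le\|F\|$ and $\mathbb P([F]>\|F\|)\le p^2e^{-p/6}$.*

*(vi) Let $\Psi$ be a power series in several variables, and let $\Psi^+$ have the absolute values of its coefficients. For a family $F$ without constant terms, $|\Psi(F)(1)-\Psi(F(1))|\le\Delta\,\Psi^+([F])$ whenever the right side is finite.*

*Proof.* For $r\le m$ and $s\le m'$,
$$
\sum_cc!\binom rc\binom sc\,c_{m+m',\,r+s-2c}\le c_{m,r}\,c_{m',s}\,e^{-mm'/p}\sum_c\frac{(rs/p)^c}{c!}\le c_{m,r}\,c_{m',s}.
$$
Together with $1+r+s\le(1+r)(1+s)$, this gives (i). It also gives (ii), by the Cauchy–Schwarz inequality and the bounds $P_{ij}\le1/M'$ and $\sum_jP_{ij}^2\le1/M'$. These bounds and $c_{m+1,r+1}\le R\sqrt p\,c_{m,r}$ give (iii).

The first part of (iv) follows from $1+D\le p$. For the second, the matrix of squared kernel norms of $(\partial_jF_i)$ at index $(m,r)$ has row sums $(r+1)^2|f_{i,m,r+1}|^2$. By transitivity its row and column sums are all equal. It remains to use $c_{m,r}=c_{m,r+1}/\sqrt p$.

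For (v), note that $c_{m,r}\ge e^{tm}p^{r/2}$, that $r\le p/8$, and that $\|I_r(f)\|_{L^q}\le(qr)^{r/2}|f|$. Taking $q=4$ gives the first claim. For $r\ge1$, Markov's inequality with $q=p/(er)$ gives $\mathbb P(|I_r(f)|>p^{r/2}|f|)\le e^{-p/(2e)}$. Now sum over $m,r$.

For (vi), substitute $F$ into $\Psi$ without truncation. The resulting series in $z$ satisfies $[\,\cdot\,]\le\Psi^+([F])$. At $z=1$, its terms of order above $D$ contribute at most $e^{-t(D+1)}\le\Delta$ times this bound. $\square$

### 6.2 One step of the procedure

Let the design be transitive. Describe the state after step $k$ by $\xi_i=(x_i,y_i)$, where
$$
x_i=\sqrt{M_k/\lambda}\;\widehat\theta^{(k)}_i,\qquad y_i=N^{(k)}_i/M_k-1 .
$$
Write $M=M_k$, $M'=M_{k+1}$ and $P=P^{(k+1)}$. For a sign $\varsigma=\pm1$ and a number $B\ge1$, consider the recursion
$$
\begin{aligned}
u_{ij}&=U(\xi_i,\xi_j)=\exp\bigl\{\tfrac{\varsigma}{2}(x_i+\varsigma x_j)^2(1+\omega y_i+(1-\omega)y_j)\bigr\},\\
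y'&=B\,P(u-1),\qquad S_i=z\sum_jP_{ij}u_{ij}Y_j,\qquad x'_i=B\sqrt{\frac{M'}\lambda}\,\frac{S_i}{1-\varsigma y'_i},
\end{aligned} \tag{6.2}
$$
started at $x^{(1)}=Bz\sqrt{M_1/\lambda}\,P^{(1)}Y$ and $y^{(1)}=0$. For $\varsigma=-1$ and $B=z=1$, this is AWS. The version with $\varsigma=+1$ will serve as a majorant.

We run (6.2) in $\mathcal S$ and reserve the notation $\mathring\xi^{(k)}$ for the state of the actual procedure. Put
$$
\ell_i=\sqrt{M\lambda}\,\partial_ix_i,\qquad \mu_i=\sqrt{M\lambda}\,\partial_iy_i ,
$$
and define $\ell',\mu'$ in the same way from $\xi'$ and $M'$.

**Lemma 6.2.** *There are constants $\beta_0,C>0$, depending only on $B$, with the following property. Let $\xi$ be an invariant family without constant terms. Suppose that, for some positive $\alpha,\beta,\Lambda$,*
$$
\|x\|\le\alpha,\qquad \|y\|\le\beta,\qquad \alpha^2\le\beta\le\beta_0,\qquad \|\ell\|\le\Lambda,\qquad \alpha\|\mu\|\le\beta\Lambda .
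$$
*Define*
$$
q=\frac{A_k\Lambda^2}\lambda,\quad \gamma=\|x\|_++\alpha\|y\|_+,\quad \alpha_*=\frac{\sqrt p+\alpha\sqrt q}{\sqrt\lambda},\quad \mathcal E=\alpha\sqrt{pq}+\alpha\gamma+q\alpha^2 .
$$
*Then*

*(a) $\|y'\|\le C\alpha^2$ and $\alpha_*\|\mu'\|\le C\mathcal E$;*

*(b) with a remainder of norm at most $C(\alpha^2\sqrt p+\beta\alpha\sqrt q)/\sqrt\lambda$,*
$$
x'_i=Bz\Bigl(\sqrt{M'/\lambda}\,(PY)_i+\frac{\sqrt{A_k}}\lambda\sum_jP_{ij}(x_i+\varsigma x_j)\ell_j\Bigr)+\text{remainder};
$$

*(c) $\bigl\|\ell'-Bz\bigl(1+\lambda^{-1}A_k\,\ell\cdot P\ell\bigr)\bigr\|\le C\bigl(\mathcal E+\beta(1+q)\bigr)$;*

*(d) if also $\|x\|_+\le\alpha$ and $\|y\|_+\le\beta$, then $\|y'\|_+\le C\alpha^2$ and $\|x'\|_+\le C(\sqrt p+p\alpha\sqrt q)/\sqrt\lambda$.*

*Proof.* We use Lemma 6.1(i)–(iv) throughout. Measure a pair $v=(v^x,v^y)$ by $\|v^x\|+\alpha\|v^y\|$, and likewise for $\|\cdot\|_2$. Put $d_i=\partial_i\xi_i$ and $e_{ij}=\partial_j\xi_i$. Since $\Lambda/\sqrt{M\lambda}=\sqrt{q/M'}$ and $\gamma\le2p\alpha$,
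$$
\|d\|\le2\sqrt{q/M'},\qquad \|e\|_2\le\gamma/\sqrt p\le2\alpha\sqrt p,\qquad \|(\partial_jd_i)\|_2\le2\sqrt{pq/M'} .
$$
Subscripts on $U$ denote derivatives with respect to its two arguments, evaluated at $(\xi_i,\xi_j)$. Each derivative in a $y$-variable produces a factor $(x_i+\varsigma x_j)^2$. With our convention for pairs, the linear forms $U_1,U_2$ are therefore $O(\alpha)$ and the second derivatives are $O(1)$. Moreover $\|u-1\|\le C\alpha^2$, which bounds $y'$, and
$$
U_2d_j=(x_i+\varsigma x_j)\,\partial_jx_j+O\bigl(\beta\alpha\sqrt{q/M'}\bigr),\qquad
U_{12}[d_i,d_j]=\partial_ix_i\,\partial_jx_j+O(\beta q/M'). \tag{6.3}
$$

By (6.1),
$$
S=zPY+z\delta_P(u-1)+zP(U_2d_j)+zP(U_1e_{ij}).
$$
After multiplication by $\sqrt{M'}$, these four terms have norms at most
$$
C\sqrt p,\qquad C\alpha^2\sqrt p,\qquad C\alpha\sqrt q,\qquad C\alpha\gamma/\sqrt p\le C\alpha^2\sqrt p .
$$
Since $(1-\varsigma y')^{-1}=1+O(\alpha^2)$, we obtain $\|x'\|\le C\alpha_*$, and (6.3) gives (b).

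Under the hypothesis of (d), we have $\|u-1\|_+\le C\alpha^2$ and $\gamma\le2\alpha$. Bound the first two terms of $S$ by the $\|\cdot\|_+$ version of (iii), and the last two by $\|\cdot\|_+\le p\|\cdot\|$. This proves (d).

Next, $\partial_iu_{ij}=U_1d_i+U_2e_{ji}$ gives $\|\mu'\|\le C\sqrt\lambda\,\alpha(\sqrt q+\gamma/\sqrt p)$. Multiplying by $\alpha_*$ and using $\gamma\le2p\alpha$ completes (a).

For (c), use $K_{ii}=1$ and (6.1) to write
$$
M'\partial_iS_i=zu_{ii}+M'z\,\delta_P(\partial_iu_{ij})+M'z\,P(\partial_j\partial_iu_{ij}).
$$
The first term is $z+O(\alpha^2)$. The second is $O(\alpha\sqrt{pq}+\alpha\gamma)$. In the third,
$$
\partial_j\partial_iu_{ij}=U_{12}[d_i,d_j]+U_{21}[e_{ji},e_{ij}]+U_{11}[d_i,e_{ij}]+U_{22}[e_{ji},d_j]+U_1\partial_jd_i+U_2\partial_id_j .
$$
Apply $M'P$ to each summand. By (6.3), the first gives $\lambda^{-1}A_k\,\ell\cdot P\ell+O(\beta q)$. The second gives $O(\gamma^2/p)=O(\alpha\gamma)$. Each of the other four gives $O(\alpha\sqrt{pq})$. Finally,
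$$
\ell'_i=\frac{BM'\partial_iS_i+\varsigma x'_i\mu'_i}{1-\varsigma y'_i},
$$
and $\|x'\mu'\|\le C\mathcal E$ by (a). This proves (c). $\square$

### 6.3 Proof of Theorem 4.1

Choose $t\le1/8$ such that $R^2(1-\varepsilon)\le1-\varepsilon/2$. Put $\alpha_0=\sqrt{p/\lambda}$ and $\nu=p\sqrt A/\lambda$, so that $\alpha_0^2\le\nu$.

**Lemma 6.3.** *Let $B^2A\le(1-\varepsilon)\lambda/4$ and $\varsigma=\pm1$. There are constants $C_2,C_3,\nu_0$, depending only on $B$ and $\varepsilon$, such that for $\nu\le\nu_0$ the solution of (6.2) satisfies at every step*
$$
\|x\|_+\le\alpha:=C_2\alpha_0,\qquad \|y\|_+\le\beta:=C_3\nu,\qquad \|\ell\|\le\Lambda:=2BR,\qquad \alpha\|\mu\|\le\beta\Lambda .
$$
*The same holds with $\beta=C_3\nu+R\alpha_0$ if $z\alpha_0$ is added to all coordinates of $\xi$ after one of the steps.*

*Proof.* The bounds hold at step 1, where $\ell=Bz$ and $\mu=0$. Assume them at step $k$. Then
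$$
q=4B^2R^2A_k/\lambda\le1-\varepsilon/2,\qquad \gamma\le2\alpha,\qquad \mathcal E\le CC_2^2\nu .
$$
Part (d) of Lemma 6.2 gives $\|x'\|_+\le C\alpha_0+C\nu\alpha$. This is at most $\alpha-R\alpha_0$ for large $C_2$ and small $\nu$.

Since $\alpha_*\ge\alpha_0$, parts (d) and (a) give $\|y'\|_+\le CC_2^2\nu$ and $\alpha\|\mu'\|\le CC_2^3\nu$. These bounds determine $C_3$. Part (c) gives
$$
\|\ell'\|\le BR(2-\varepsilon/2)+C(\mathcal E+\beta)\le2BR
$$
for small $\nu$. Adding $z\alpha_0$ increases $\|x\|_+$ and $\|y\|_+$ by at most $R\alpha_0$, and it changes neither $\ell$ nor $\mu$. $\square$

Now take $B=1$, $\varsigma=-1$ and $p=C_1t^{-2}\log n$, where $C_1$ is a large absolute constant. Then $\Delta=n^{-C_1}$. By increasing $C_\varepsilon$ we can make $\nu$ as small as needed and, since $\lambda\le n^2$, make $n$ as large as needed.

**Bounds for the series.** Lemma 6.2(b) gives
$$
\bigl\|\sqrt\lambda\,x^{(k)}-z\sqrt{M_k}\,\widetilde\theta^{(k)}\bigr\|\le C(\sqrt A+p)\sqrt p/\lambda . \tag{6.4}
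$$
Define polynomials with nonnegative coefficients by
$$
\kappa_1(z)=z,\qquad \kappa_{k+1}(z)=z\bigl(1+A_k\kappa_k(z)^2/\lambda\bigr). \tag{6.5}
$$
Then $\kappa_k(1)=\kappa_k$, and $\kappa_k(R)\le2R$ by induction. Hence the truncation of $\kappa_k(z)$ to $\mathcal S$ has norm at most $2R$, and its value at $z=1$ is within $2R\Delta$ of $\kappa_k$. Lemma 6.2(c) gives
$$
\|\ell^{(k+1)}-\kappa_{k+1}(z)\|\le(1-\varepsilon/2)\,\|\ell^{(k)}-\kappa_k(z)\|+C\nu ,
$$
and therefore
$$
\|\ell^{(k)}-\kappa_k(z)\|\le2C\nu/\varepsilon . \tag{6.6}
$$

**Stability.** Write step $l$ as $\xi^{(l)}=\Phi_l(\xi^{(l-1)},zY)$. Put
$$
H_l=\nabla_\xi\Phi_l(\xi^{(l-1)},zY),\qquad \Pi_{k,l}=zH_k\cdots H_{l+1}\quad(1\le l\le k).
$$
Write $F\preceq G$ if each monomial coefficient of $F$ is bounded in absolute value by the corresponding coefficient of $G$. Gaussian moments are nonnegative, so $F\preceq G$ implies $|f_{m,r}|\le|g_{m,r}|$.

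As a power series, the step with $\varsigma=+1$ majorizes $\Phi_l$. Thus $\Pi_{k,l}\preceq\Pi^+_{k,l}$, where $\Pi^+$ belongs to the recursion with $\varsigma=+1$. Perturb that recursion after step $l$ as in Lemma 6.3. Its state at step $k$ is a polynomial in $\alpha_0$, $z$ and $Y$ with nonnegative coefficients. The part linear in $\alpha_0$ is $\alpha_0\Pi^+_{k,l}\mathbf 1$. By Lemma 6.3, every entry of $\Pi_{k,l}$ therefore has norm at most $1/\alpha_0\le n$.

**Passage to the actual procedure.** Let $\Omega$ be the event that $[F]\le\|F\|$ for every entry $F$ of $zY$, $\xi^{(k)}$, $\partial_i\xi^{(k)}$, $\Pi_{k,l}$ and the differences in (6.4) and (6.6). There are $O(n^4)$ such entries. Lemma 6.1(v) gives $\mathbb P(\Omega)\ge1-1/n$.

In the rest of this argument, $C$ in $n^C$ is absolute and independent of $C_1$, and $|\cdot|$ is the maximum norm. The majorant of $\Phi_l$ and its first two derivatives are bounded by $n^C$ when $\xi$ lies in a small fixed polydisc and $|zY|\le2n$. Put $\widehat H_l=\nabla_\xi\Phi_l(\xi^{(l-1)}(1),Y)$. On $\Omega$, Lemma 6.1(vi) yields
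$$
\xi^{(l)}(1)=\Phi_l(\xi^{(l-1)}(1),Y)+O(n^C\Delta),\qquad \Pi_{k,l-1}(1)=\Pi_{k,l}(1)\widehat H_l+O(n^C\Delta).
$$
Suppose that $v_1=0$ and $v_l=\widehat H_lv_{l-1}+r_l$. Since $\Pi_{k,k}(1)$ is the identity,
$$
|v_k|=\Bigl|\sum_{l=2}^k\bigl(\Pi_{k,l}(1)v_l-\Pi_{k,l-1}(1)v_{l-1}\bigr)\Bigr|\le n^C\max_{2\le l\le k}\bigl(|r_l|+\Delta|v_{l-1}|\bigr). \tag{6.7}
$$

First take $v_l=\mathring\xi^{(l)}-\xi^{(l)}(1)$. As long as $|v_{l-1}|\le\Delta^{1/2}$, Taylor's formula gives $|r_l|\le n^C(\Delta+|v_{l-1}|^2)$. For large $C_1$, induction with (6.7) gives $|v_k|\le\Delta^{1/2}$ for all $k$.

Next take $v_l=\partial_i\mathring\xi^{(l)}-\partial_i\xi^{(l)}(1)$. Differentiate the actual and the formal recursion, and apply Lemma 6.1(vi) to the latter. The bound just proved gives $|r_l|\le n^C\Delta^{1/2}(1+|v_{l-1}|)$. Induction with (6.7) gives $|v_k|\le\Delta^{1/4}$.

Both errors are at most $n^{-5}$ for large $C_1$. Since $s^{(k+1)}_{ij}\le(\mathring x^{(k)}_i-\mathring x^{(k)}_j)^2/2$, Lemma 6.3 proves (4.1). The bounds (6.4) and (6.6) prove (4.2) and (4.3).

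**The final steps.** If $K^{(k)}\equiv1$, then $\xi^{(k)}_i$ is obtained from $\xi^{(k-1)}_i$ by a map that is the same for all $i$. The series $\Phi_k(\xi,zY)$ has no monomial that is linear in $\xi$ and free of $zY$. Hence such a step raises by at least one the power of $z$ that divides all the differences $\xi_i-\xi_j$. After $D$ such steps these differences vanish in $\mathcal S$. The next step then has $u\equiv1$ and gives $x_i=z\sqrt{n/\lambda}\;\overline Y$. On $\Omega$ it follows that $|\widehat\theta^{(k^*)}_i-\overline Y|\le n^{-4}$. $\square$

### 6.4 Proof of Theorem 4.2

Take $B=1$, $\varsigma=-1$, $t=(\log\lambda)^{-2}$ and $p=(\log\lambda)^6$. Then $\Delta=\exp(-\log^2\lambda)$.

**A Gaussian comparison field.** Put $b_k=\sqrt{A_k}\,\kappa_k/\lambda$, so that $\kappa_{k+1}=1+\lambda b_k^2$. Define
$$
a_1=\lambda^{-1/2},\qquad a_{k+1}=\lambda^{-1/2}+b_ka_k ,
$$
and let $\bar k$ be the first $k$ with $a_k>\lambda^{-1/8}$. The growth assumption gives
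$$
\kappa_{k+1}\ge\max\bigl\{\sqrt{1+\varepsilon}\,\kappa_k,\ \kappa_k^2/4\bigr\}.
$$
Thus $\kappa_k$ reaches $8$ after a number of steps depending only on $\varepsilon$. It exceeds $1+\lambda^2$ after $\log_2\log\lambda+O(1)$ further steps, and then $a_k>1$. We choose $c_\varepsilon$ so that $\bar k+2\le k_\lambda$.

For $2\le k\le\bar k$ we have $a_{k-1}\le1$. The definition of $\bar k$ also forces $b_{\bar k-1}\ge1/2$, and hence $\kappa_{\bar k}\ge\lambda/4$. Consequently
$$
a_k^2\le2\kappa_k/\lambda\quad(k\le\bar k),\qquad b_{\bar k}\ge\sqrt\lambda/8 . \tag{6.8}
$$

Using (6.5), define $g^{(1)}=x^{(1)}$ and
$$
g^{(k+1)}=z\sqrt{M_{k+1}/\lambda}\;P^{(k+1)}Y+z\lambda^{-1}\sqrt{A_k}\,\kappa_k(z)\,g^{(k)} .
$$
Both $\kappa_k(z)$ and $g^{(k)}$ have nonnegative coefficients and degree $2^k-1=O(\log\lambda)$ in $z$. For large $\lambda$, no truncation occurs and $R^{2^k}\le2$.

The field $g^{(k)}(1)$ is a nonnegative combination of the fields $\sqrt{M_l}\,P^{(l)}Y$, $l\le k$, with coefficients summing to $a_k$. The rows of $P^{(k+1)}P^{(l)}$ have Euclidean norm at most $M_{k+1}^{-1/2}$. Hence
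$$
\|\kappa_k(z)\|\le2\kappa_k,\qquad \|g^{(k)}\|\le2\sqrt p\,a_k,\qquad \|P^{(k+1)}g^{(k)}\|\le4\sqrt{p/\lambda}\;a_k . \tag{6.9}
$$

**Approximation up to step $\bar k$.** We claim that, for an absolute constant $C_4$ and $\beta_k=C_4^k\lambda^{-1/5}$, every step $k\le\bar k$ satisfies
$$
\|x-g\|\le\beta_k\sqrt p\,a_k,\quad \|y\|\le\beta_k,\quad \|\ell-\kappa_k(z)\|\le\beta_k\kappa_k,\quad \sqrt p\,a_k\|\mu\|\le\beta_k\kappa_k . \tag{6.10}
$$
Note that $\beta_k=\lambda^{-1/5+o(1)}$. At $k=1$ all four left-hand sides vanish.

For $k<\bar k$, apply Lemma 6.2 with $\alpha=3\sqrt p\,a_k$, $\Lambda=3\kappa_k$ and $\beta=\beta_k$. This is allowed because $\alpha^2\le9p\lambda^{-1/4}\le\beta_k$. We have $q\le9\kappa_{k+1}$ and $\sqrt p\,a_{k+1}\le\alpha_*\le9\sqrt p\,a_{k+1}$. From $\gamma\le2p\alpha$, (6.8) and $\kappa_k\le\kappa_{k+1}$,
$$
\mathcal E\le C\kappa_{k+1}\bigl(p/\sqrt\lambda+p^2/\lambda+\beta_k\bigr)\le C\beta_k\kappa_{k+1}.
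$$
Part (a) now gives the second and fourth bounds of (6.10) at step $k+1$. Part (c) gives the third, on replacing $\ell$ by $\kappa_k(z)$. By (6.9) and (6.10),
$$
\sum_jP_{ij}(x_i-x_j)\ell_j=\kappa_k(z)\,g^{(k)}_i+O(\beta_k\sqrt p\,a_k\kappa_k),
$$
so part (b) gives the first. This proves the claim.

**Passage to the actual procedure.** Fix $i$. Let $V_k$ be the set of points reachable from $i$ in at most $k_\lambda-k$ moves along nonzero entries of $K^{(k_\lambda)}$. Step $k$ on $V_k$ uses only the previous state and the data on $V_{k-1}$. The size conditions give $\log|V_0|=O(k_\lambda^2\log\lambda)$. By Lemma 6.1(v), with probability tending to one, $[F]\le\|F\|$ for all entries of $zY$ and $\xi^{(k)}$, $k\le\bar k$, on $V_0$.

For $k\le\bar k$, the input of step $k$ has norm $o(1)$. On the event just described, the majorant and the Lipschitz constant of that step are therefore at most $Q=\lambda^{Lk_\lambda}$. By Lemma 6.1(vi), the maximal error $v_k$ between $\mathring\xi^{(k)}$ and $\xi^{(k)}(1)$ on $V_k$ satisfies $v_k\le Q(v_{k-1}+\Delta)$. Hence
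$$
v_{\bar k}\le(2Q)^{k_\lambda}\Delta\le\Delta^{1/2}. \tag{6.11}
$$

From now on, $x,y,\ell,\mu,g$ denote the values at step $\bar k$ and $z=1$. We also drop the index $\bar k$ from $a,b,\kappa$ and $M$.

**Decorrelation.** Write $g=GY$, $\tau=\operatorname{Var}g_j$ and $\zeta=g/\sqrt\tau$. The operator norm of $G$ is at most $a\sqrt M$. The support condition gives $M_l\sum_j(P^{(l)}_{ij})^2\ge1/L$. Since all terms of $G$ are nonnegative, it follows that
$$
\frac{a^2}{L\bar k^2}\le\tau\le a^2,\qquad \sum_j(\mathbb E\zeta_i\zeta_j)^2\le\frac{a^2M}{\tau}\le L\bar k^2M .
$$
Let $J,J'$ be drawn, independently of each other and of $Y$, from row $i$ of $P^{(\bar k+1)}$ or of $P^{(\bar k+2)}$. These distributions have atoms at most $4/(\lambda M)$. All correlations therefore vanish in probability, and
$$
(\zeta_i,\zeta_J,\zeta_{J'})\ \text{converges in law to three independent standard normals.} \tag{6.12}
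$$
By (6.10) and Lemma 6.1(v), uniformly in $j$ and with errors in $L^4$,
$$
x_j=\sqrt\tau\,(\zeta_j+o(1)),\quad y_j=o(1),\quad \ell_j=\kappa(1+o(1)),\quad \sqrt\tau\,\mu_j=o(\kappa). \tag{6.13}
$$

It suffices to prove that
$$
\min_{2\le k\le k_\lambda}\mathbb E\Bigl[N^{(k)}_i/M_k+\min\bigl\{1,\,1/|\mathring x^{(k-1)}_i|\bigr\}\Bigr]\to0 .
$$
We may therefore pass to a subsequence on which $\tau\to\tau_0\in[0,\infty]$.

**The case $\tau_0=\infty$.** Draw $J$ from row $i$ of $P^{(\bar k+1)}$. By (6.11)–(6.13), both $|\mathring x^{(\bar k)}_i|$ and $s^{(\bar k+1)}_{iJ}$ tend to infinity in probability. Since $\mathbb EN^{(\bar k+1)}_i/M_{\bar k+1}=\mathbb E\exp(-s^{(\bar k+1)}_{iJ})$, the step $k=\bar k+1$ has the required properties.

**The case $\tau_0<\infty$.** We compute one more step directly, with $P=P^{(\bar k+1)}$ and $M'=M_{\bar k+1}$. Let $\chi:\mathbb R\to[1/4,2]$ be smooth with bounded derivative and $\chi(v)=1+v$ for $|v|\le1/2$. Redefine
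$$
u_{ij}=U(\xi_i,\xi_j)=\exp\bigl\{-\tfrac12\chi(\omega y_i+(1-\omega)y_j)(x_i-x_j)^2\bigr\}.
$$
This function $U$ has bounded gradient. By (6.11), the sums $\sum_jP_{ij}u_{ij}$ and $T_i=\sqrt{M'/\lambda}\sum_jP_{ij}u_{ij}Y_j$ differ by $o_P(1)$ from those of the actual procedure. By (6.1),
$$
T=\sqrt{M'/\lambda}\,\bigl(\delta_Pu+P(U_1e_{ij})+P(U_2d_j)\bigr).
$$
The coordinates of $\xi_j$ are polynomials of degree at most $D$, so $\mathbb E|\nabla\xi_j|^2\le D\,\mathbb E|\xi_j|^2\le\lambda^{o(1)}$. The second moment bound for $\delta$ and the Cauchy–Schwarz inequality show that the first two terms of $T_i$ have $L^2$ norm at most $\lambda^{-1/2+o(1)}$.

For the third term,
$$
\sqrt{M\lambda}\;U_2d_j=\chi\cdot(x_i-x_j)u_{ij}\ell_j+O\bigl((x_i-x_j)^2|\mu_j|\bigr).
$$
By (6.13) and Hölder's inequality, this equals $\kappa\sqrt\tau\,(\zeta_i-\zeta_j)e^{-\tau_0(\zeta_i-\zeta_j)^2/2}$ up to $o(\kappa\sqrt\tau)$ in $L^1$, uniformly in $j$. Also $b\sqrt\tau\ge\lambda^{3/8-o(1)}$ by (6.8). Thus
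$$
T_i=b\sqrt\tau\,\Bigl(\sum_jP_{ij}(\zeta_i-\zeta_j)e^{-\tau_0(\zeta_i-\zeta_j)^2/2}+o_P(1)\Bigr).
$$

Let $\phi$ be continuous with at most linear growth, and let $Z$ be an independent standard normal. Then $\sum_jP_{ij}\phi(\zeta_i,\zeta_j)-\mathbb E_Z\phi(\zeta_i,Z)\to0$ in $L^2$. This follows by expanding the square and using (6.12) and uniform integrability. Now
$$
W(v):=\mathbb E\,e^{-\tau_0(v-Z)^2/2}>0,\qquad \mathbb E\,(v-Z)e^{-\tau_0(v-Z)^2/2}=\frac{v\,W(v)}{1+\tau_0}.
$$
We conclude that
$$
\frac{N^{(\bar k+1)}_i}{M'}=W(\zeta_i)+o_P(1),\qquad \mathring x^{(\bar k+1)}_i=b\sqrt\tau\,\Bigl(\frac{\zeta_i}{1+\tau_0}+o_P(1)\Bigr).
$$
By transitivity, the same holds at a point $J$ drawn from row $i$ of $P^{(\bar k+2)}$. Since $b\sqrt\tau\to\infty$, (6.12) shows that $|\mathring x^{(\bar k+1)}_i|$ and $s^{(\bar k+2)}_{iJ}$ tend to infinity in probability. The step $k=\bar k+2$ has the required properties. $\square$

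### 6.5 Proof of Theorem 4.3

Round each $M_k$ up to a power of two, denoted $M^+_k$. The new growth factors are at most $2A$. Use the state
$$
x_i=\sqrt{M^+_k/\lambda}\;\widehat\theta^{(k)}_i,\qquad y_i=N^{(k)}_i\Big/\sum_jK^{(k)}_{ij}-1 .
$$
All row sums of $K^{(k)}$ lie between $M_k^+/(2B)$ and $M_k^+$. Hence each step is majorized by (6.2) with $\varsigma=+1$, with $M_k^+$ and $K^{(k)}/M^+_k$ in place of $M_k$ and $P^{(k)}$, and with $2B$ in place of $B$.

Consider this majorant recursion, with or without the perturbation of Lemma 6.3. By induction, each coefficient of its state at $i$ is a finite nonnegative combination of sums
$$
\sum_\varphi\ \prod_{e=\{v,w\}}K^{(l(e))}_{\varphi(v)\varphi(w)}\prod_{v\text{ marked}}Y_{\varphi(v)} .
$$
Here $e$ runs over the edges of a rooted tree, each edge carries a step number $l(e)$, and $\varphi$ runs over the maps from vertices to design points that send the root to $i$. The coefficients of the combination depend on the design only through the numbers $M^+_l$.

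By Wick's formula, each $|f_{i,m,r}|^2$ is then a nonnegative combination of similar sums without the factors $Y$. These sums are indexed by connected rooted multigraphs, obtained from two trees by identifying their roots and paired marked vertices. Each such sum is at most $\prod_{e\in\mathcal T}M^+_{l(e)}$ for any spanning tree $\mathcal T$. To see this, bound the remaining edges by one and sum over the leaves successively.

Now take the dyadic design on $M^+_{k^*}$ points, in which $K^{(l)}_{ij}$ is the indicator that $i$ and $j$ lie in the same dyadic block of length $M^+_l$. For this design, equality holds when $\mathcal T$ is a minimal spanning tree for the weights $l(e)$. Indeed, the ends of any other edge $e$ are joined in $\mathcal T$ by edges with step numbers at most $l(e)$, so its factor is automatically one. (Choosing such a tree is a standard device in multiscale power counting, see Rivasseau (1991).)

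All kernel norms are therefore bounded by those of the dyadic design, which is transitive. Since $(2B)^2\cdot2A\le\lambda/8$, Lemma 6.3 applies to it with $\varepsilon=1/2$. The resulting bounds on $\|x\|_+$, $\|y\|_+$ and the entries of $\Pi_{k,l}$ thus hold for the original design. The passage to the actual procedure in Section 6.3 uses no symmetry. It gives $\max_{i,k}|\mathring x^{(k)}_i|^2\le C_B\lambda^{-1}\log n$ with probability at least $1-1/n$, and the assertion follows after enlarging $C_B$. $\square$
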